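# Metropolis-Adjusted Correctors Gain Exactly One Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Metropolis-adjusted diffusion models interleave a diffusion sampler with Langevin steps that leave the current marginal exactly invariant. For strongly log-concave data, Lam et al. (2026) showed that this reaches total variation error $\varepsilon$ at a cost polylogarithmic in $1/\varepsilon$ and polynomial in the condition number. We determine how much of this gain survives when the correctors have no time to mix. With $N$ ancestral predictor steps and $K\le N$ exact corrector steps, the best worst-case error is $1/(NK)$, up to logarithms and powers of the dimension. The lower bound holds for Gaussian data in polylogarithmic dimension. It allows arbitrary noise levels, arbitrary step sizes and free accept–reject decisions. The upper bound holds, with early stopping, for every data distribution with a finite second moment. Exact correctors therefore reduce the cost of the ancestral sampler from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$, and no further.

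## 1 Introduction

A predictor–corrector sampler alternates between lowering the noise level and running Langevin steps at a fixed level (Song et al., 2021). Both operations usually carry a discretisation bias. Lam et al. (2026) removed the bias of the corrector by simulating an accept–reject decision from score evaluations alone. They call the resulting samplers Metropolis-adjusted diffusion models (MADM).

Their Proposition 5.1 shows how large the benefit can be. On its own, the ancestral sampler of Ho et al. (2020) has error of order $1/N$. With exact correctors and strongly log-concave data, the cost becomes polylogarithmic in $1/\varepsilon$. The proof runs each corrector until it mixes, which costs a factor of at least the condition number $\kappa$.

Diffusion models, however, are mostly used on data for which Langevin chains mix very slowly. What can an exact corrector achieve when it does not mix? A careful choice of noise levels and step sizes might preserve the polylogarithmic rate. It is also conceivable that such a corrector does not improve the rate at all. We show that it gains exactly one order.

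We make three contributions.

- We prove that every schedule with $N$ predictor and $K$ corrector steps has error $\widetilde\Omega(1/(NK))$ on some Gaussian (Theorem 3.1). In particular, the dependence on $\kappa$ in the guarantee of Lam et al. cannot be made polylogarithmic.
- We construct a schedule with error $\widetilde O(\mathrm{poly}(d)/(NK))$ for all data with a given second moment bound, whenever $K\le N$ (Theorem 5.1). No smoothness or isoperimetry is assumed.
- We deduce that the accuracy exponent of these samplers is exactly $1/2$ (Corollary 5.2).

## 2 Background and Setup

### 2.1 The Ancestral Predictor

We index noise levels by their variance, so that $p_t=p_{\rm data}*\mathcal N(0,tI)$ on $\mathbb R^d$. The exact score $s_t=\nabla\log p_t$ is available throughout. Dividing the state by $\sqrt{1+t}$ gives the variance preserving coordinates of Lam et al. This rescales corrector step sizes and leaves total variation distances unchanged.

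In our coordinates, their ancestral step from level $t+\eta$ to level $t$ is
$$
Q(x,\cdot)=\mathcal N\Big(x+\eta\, s_{t+\eta}(x),\ \eta\Big(1-\frac{\eta}{1+t+\eta}\Big)I\Big).\tag{1}
$$

### 2.2 Metropolis-Adjusted Correctors

A corrector $P$ at level $t$ with step size $h$ proposes from $q(\cdot\mid x)=\mathcal N(x+\frac h2s_t(x),hI)$. Put $F(x,y)=p_t(x)q(y\mid x)$ and $F^*(x,y)=F(y,x)$. At stationarity, accepted moves have density
$$
c=\frac{FF^*}{F+F^*}\quad\text{(Barker)},\qquad c=\min(F,F^*)\quad\text{(Metropolis–Hastings)}.
$$
We call $c$ the *flux*. The Dirichlet form of $P$ on $L^2(p_t)$ is
$$
\mathcal E(f,g)=\langle f,(I-P)g\rangle=\tfrac12\iint c(x,y)\,(f(y)-f(x))(g(y)-g(x))\,dx\,dy,
$$
and we write $\mathcal E(f)=\mathcal E(f,f)$. If $P$ is positive semidefinite, then $P^2\preceq P$, so
$$
\mathcal E(f)\le\|f\|^2-\|Pf\|^2.\tag{2}
$$
Barker kernels are always positive semidefinite. Indeed, Cauchy–Schwarz gives $c\,(f(y)-f(x))^2\le Ff(x)^2+F^*f(y)^2$, and hence $\mathcal E(f)\le\|f\|^2$.

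Lam et al. (Lemma 3.2, Theorem 3.4 and Proposition 3.5) implement the Barker decision exactly with a two-coin algorithm. Given $x$ and $y$, it makes at most $2C_{\rm tc}e^{2C_{\rm tc}}$ extra score queries in expectation, where
$$
C_{\rm tc}=\tfrac12\langle s_t(y)-s_t(x),y-x\rangle+|y-x|^2/t.\tag{3}
$$

### 2.3 Predictor–Corrector Schedules

A *schedule* consists of levels $t_0>\dots>t_N\ge0$, with $N\ge1$, and a finite list of corrector step sizes at each level. The lists may be empty. The sampler starts from $\mathcal N(0,(1+t_0)I)$, moves between levels by (1), and applies the listed correctors at each level. We write $\nu$ for the law of its output.

A schedule is fixed before the data distribution is chosen. It may depend on the dimension, the target accuracy, and bounds on the condition number or second moment.

## 3 A Lower Bound for Metropolis-Adjusted Diffusion Models

### 3.1 A key variance identity

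Take $p_{\rm data}=\mathcal N(0,\operatorname{diag}(1+W,1,\dots,1))$, which has one wide coordinate and $d-1$ narrow ones. Set $u_k=1+t_k$ and $u_{-1}=\infty$. For $0\le k\le N$, define
$$
y_k=\frac{W}{W+u_k},\qquad \beta_k=1-\frac{u_k}{u_{k-1}},\qquad a_k^2=\frac{y_{k-1}}{y_k},\qquad \theta_k=\beta_k(y_k-y_{k-1}),
$$
where $y_{-1}=0$.

Rescale the coordinates at each level so that the target is standard Gaussian. Call the wide coordinate $z$ and the narrow ones $x$. Substituting the Gaussian score into (1), the $k$-th predictor step becomes
$$
z\mapsto a_kz+\sqrt{1-a_k^2-\theta_k}\,Z,\qquad x\mapsto\sqrt{1-\beta_k}\,x+\sqrt{\beta_k}\,Z',\tag{4}
$$
with $Z,Z'$ independent standard Gaussians. The case $k=0$ is the initialisation. The predictor is therefore exact in the narrow coordinates, and it loses variance $\theta_k$ in the wide one.

This suggests the rate. The narrow coordinates cause large proposals to be rejected, so $K$ correctors barely move $z$ at levels below $W/K$. On those levels the predictor loses variance of order at least $1/(NK)$.

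### 3.2 Arbitrary schedules

**Theorem 3.1.** *There are absolute constants $c,T_0>0$ with the following property. Let $N,K\ge1$, $T\ge\max(N+K,T_0)$ and $d\ge\log^{14}T$. Consider any schedule with $N$ predictor steps, at most $K$ Barker or Metropolis–Hastings steps, and $t_N\le1$. Then there is $\kappa\in[1,\exp(50\log^2T)]$ such that, for $p_{\rm data}=\mathcal N(0,\operatorname{diag}(\kappa,1,\dots,1))$,*
$$
\|\nu-p_{t_N}\|_{\rm TV}\ge\frac{c}{NK\log T}.
$$
*If $t_N=0$ and $\beta_1=\dots=\beta_N\le1/2$, as in the analysis of Lam et al., one can take $\kappa\le1+T^9$.*

The theorem counts steps, so it would still hold with a cheaper Bernoulli factory or with free density evaluations. It also covers the Simpson corrector of Lam et al., which coincides with Metropolis–Hastings on Gaussians.

The difficulty is cancellation. Errors made at high noise levels can be far larger than $1/(NK)$. The accept–reject step couples the coordinates, so what remains of those errors need not keep its sign. The proof (see Appendix A) compares the sampler with a reference chain that preserves the sign, and bounds the difference *relative to* the error of that chain.

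## 4 Related work

**Correctors that mix.** Lee et al. (2022) use the predictor as a warm start for Langevin correctors under a log-Sobolev inequality. Lam et al. (2026), the closest work to ours, obtain high accuracy in this way with exact correctors. In continuous time and under strong log-concavity, Cao et al. (2023) show that a large Langevin component suppresses early score errors exponentially. Our results concern the regime in which no such contraction is available.

**Correctors without mixing.** S. Chen et al. (2023) use unadjusted correctors to turn Wasserstein bounds into total variation bounds, at a cost proportional to $1/\varepsilon$. We know of no earlier proof that correctors raise the order of the ancestral sampler on general data.

**The ancestral sampler alone.** Li and Yan (2024) prove the rate $\widetilde O(d/N)$. Jiao et al. (2025) prove a first-order lower bound on Gaussians, in relative entropy, for standard noise levels. Gaussian variance error also drives Theorem 3.1. With correctors, however, the law of the sampler is no longer Gaussian, and we know of no earlier lower bound that covers them.

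**Other predictors.** Li and Cai (2024) reach the exponent $1/2$ by modifying the predictor. F. Chen et al. (2026) reach polylogarithmic cost on general data by applying rejection sampling to the reverse transition. Theorem 5.1 does not compete with these samplers, and its role is to show that Theorem 3.1 is sharp. Combined with the result of F. Chen et al., Theorem 3.1 separates adjusting the transitions from adjusting the marginals. The lower bound of Xun and Price (2026) applies to unrestricted samplers and concerns the dimension.

**Techniques.** Comparison of Dirichlet forms is classical (Diaconis and Saloff-Coste, 1993). Identity (5) below is the Bohm potential identity (see Gianazza et al., 2009). Bounding a score by placing a floor under the density follows Jiang and Zhang (2009). The induction over scales in Appendix B is modelled on Campanato iteration, as used by Avellaneda and Lin (1987). Our recursive schedule resembles a multigrid W-cycle and the silver step sizes of Altschuler and Parrilo (2023).

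## 5 Convergence guarantees without log-concavity

### 5.1 The predictor error is a gradient

Write $\ell=\log p$, and let $A=-\Delta-\nabla\ell\cdot\nabla$ be the Langevin operator. The leading error of a predictor step of length $\eta$ is governed by the identity
$$
\operatorname{div}\big(p\,(\nabla^2\ell+\vartheta I)\big)=p\,\nabla\Phi,\qquad \Phi=\Delta\ell+\tfrac12|\nabla\ell|^2+\vartheta\ell,\tag{5}
$$
where $\vartheta$ is a constant determined by the variance in (1). As a result, the error against a test function $f$ is $\frac{\eta^2}2\langle\Phi,Af\rangle$ to leading order (Lemma B.2).

Running the Langevin diffusion for time $\tau$ makes $\|Af\|=O(1/\tau)$, with or without a spectral gap. This is the source of the factor $1/K$.

A corrector with step size $h$ matches the diffusion only to relative accuracy $O(h)$. Long steps are needed to accumulate time, and short steps are needed for accuracy. Our schedule uses every dyadic step size in between.

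### 5.2 A nested schedule

Divide the noise range into *epochs* $[t,(1+\delta)t]$. Fix integers $J\ge0$ and $m\ge1$, and let $h_j=2^{j-J}\delta$.

> **Algorithm 1. One epoch, from level $(1+\delta)t$ to level $t$.**
>
> - $R_j$: apply $2^{J+j}$ Barker steps of size $h_jt$ at the current level.
> - $D_0$: apply $m$ predictor steps, each lowering the level by $h_0t/m$.
> - $D_j$, for $j\ge1$: run $B_{j-1}$ twice.
> - $B_j$: run $D_j$ and then $R_j$.
>
> The epoch runs $B_J$. It uses $m2^J$ predictor steps and $(J+1)4^J$ corrector steps.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $M\ge1$, $t_*\in(0,1]$ and $1\le K\le N$, and put $\Lambda=d\log(2(M+d)N/t_*)$. There is a schedule ending at $t_*$, with at most $N$ predictor steps and at most $K$ Barker steps, such that*
$$
\|\nu-p_{t_*}\|_{\rm TV}\le\frac{C\Lambda^C}{NK}
$$
*for every $p_{\rm data}$ with second moment at most $M$. Moreover, with probability at least $1-C\Lambda^CN^{-2}$, every proposal has $C_{\rm tc}\le1$.*

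The proof is in Appendix B. A decision with $C_{\rm tc}\le1$ uses fewer than 15 extra score queries in expectation, so the two-coin algorithm can be used unchanged.

**Corollary 5.2.** *Let $\varepsilon$ be sufficiently small, $t_*\in(0,1]$, $d\ge\log^{14}(1/\varepsilon)$ and $M\ge d+\exp(50\log^2(1/\varepsilon))$. Let $\mathcal T$ be the least total number of steps in a schedule that ends at $t_*$ and has error at most $\varepsilon$ for all data with second moment at most $M$. Then, for absolute constants $c,C>0$,*
$$
\frac{c}{\sqrt{\varepsilon\log(1/\varepsilon)}}\ \le\ \mathcal T\ \le\ \frac{\big(d\log(M/(t_*\varepsilon))\big)^C}{\sqrt\varepsilon}.
$$

*Proof.* For the upper bound, take $K=N$ in Theorem 5.1. For the lower bound, we may assume $N+K\le1/\varepsilon$. Theorem 3.1 with $T=1/\varepsilon$ then gives $NK\ge c/(\varepsilon\log(1/\varepsilon))$. ∎

## 6 Conclusion

Exact Langevin correctors make the ancestral sampler second order on every data distribution with a finite second moment, and Gaussians already prevent anything better. A polylogarithmic rate requires either a mixing assumption or a different sampler.

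Our results assume exact scores and schedules fixed in advance. They do not cover preconditioned correctors or the probability flow predictor. We have not optimised the power of $d$ in Theorem 5.1. The optimal rate in fixed dimension, and the optimal rate when $K\gg N$, remain open.

## A Proofs for the lower bound

Let $\lambda=\log T$, with $T$ large. In this appendix $\lesssim$ hides absolute constants. We use the coordinates of (4), write $\gamma$ for the standard Gaussian measure, and take norms in $L^q(\gamma)$, with $\|\cdot\|=\|\cdot\|_2$.

We regard the sampler as starting from $\gamma$ and first applying step $k=0$ of (4). A *stage* is the moment just after a step. It has a level $u=u_k$ and a value $y=y_k$. We write $g$ for the density of the sampler at a stage with respect to $\gamma$.

Correctors preserve $\gamma$. The predictor $Q_k$ satisfies $\gamma Q_k\le(1-\theta_k)^{-1/2}\gamma$, and $\sum_{j\le k}\theta_j\le y_k$. Hence, at level $u_k$,
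$$
g\le\prod_{j\le k}(1-\theta_j)^{-1/2}\le(1-y_k)^{-1/2}\le\sqrt{1+W}.\tag{6}
$$
If every $\theta_j\le1/2$, then $1-\theta_j\ge4^{-\theta_j}$. In that case $\prod_j(1-\theta_j)\ge1/4$ and $g\le2$.

We use two classical results.

- **Rising sun lemma** (Riesz and Sz.-Nagy, 1955). Let $G$ be continuous on $[a,b]$. The points $r\in(a,b)$ with $G(r')>G(r)$ for some $r'\in(r,b]$ form an open set. Each of its components $(a',b')$ satisfies $G(a')\le G(b')$.
- **Hypercontractivity** (Nelson, 1973). Let $Of(x)=\mathbb Ef(\varrho x+\sqrt{1-\varrho^2}Z)$ be the Ornstein–Uhlenbeck (OU) operator with correlation $\varrho$. Then $\|Of\|_q\le\|f\|_p$ whenever $1<p\le q$ and $\varrho^2\le(p-1)/(q-1)$.

### A.1 Choosing the variance

Let $B(v)=\beta_k$ for $v\in[u_k,u_{k-1})$, and define
$$
\Theta(u)=\int_{u_N}^uB(v)\,dv,\qquad E=\sum_{k=0}^N\theta_ky_k\in(0,1].
$$
The function $\Theta$ does not depend on $W$.

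For $u\ge4$, the levels cut $[u/2,u]$ into at most $N+1$ pieces, and $B\ge l/u$ on a piece of length $l$. By Cauchy–Schwarz,
$$
u/(8N)\le\Theta(u)\le u.\tag{7}
$$

**Lemma A.1.** *There is $W\in[T^4,e^{49\lambda^2}]$ for which one of the following holds.*

*(i) For some $k$, we have $u_k\le WT^{-4}$ and $u_{k-1}\ge WT^4$.*

*(ii) Every $\theta_k\le1/2$, and*
$$
\Theta(u)/W\gtrsim\lambda^{-1}(u/W)^{3/2}E\qquad\text{for all }u\in[WT^{-3},W].\tag{8}
$$

*Proof.* Let $X=48\lambda^2$, and put $\varphi(r)=\log\Theta(e^r)$ on $[\lambda,\lambda+X]$. This function is continuous and nondecreasing. By (7), it increases by at most $l+2\lambda$ over any interval of length $l$. Consider the following sets of interior points:
$$
\begin{aligned}
U_+&=\{r:\varphi(r')-\varphi(r)>3(r'-r)\text{ for some }r'>r\},\\
U_-&=\{r:\varphi(r)-\varphi(r')>\tfrac32(r-r')\text{ for some }r'<r\}.
\end{aligned}
$$
By the rising sun lemma and its mirror image, $\varphi$ has average slope at least $3$ on each component of $U_+$, and at least $3/2$ on each component of $U_-$. It follows that $|U_+|\le\frac13(X+2\lambda)$ and $|U_-|\le\frac23(X+2\lambda)$. It also follows that each component of $U_-$ has length at most $4\lambda$.

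From each component of $U_-$, delete the points within distance $1$ of its right endpoint, and call what remains $U_-'$. This removes at least a fraction $1/(4\lambda)$ of $U_-$, so
$$
|U_+\cup U_-'|\le\Big(1-\frac1{6\lambda}\Big)(X+2\lambda)\le X-6\lambda.
$$
We can therefore choose $r\in[4\lambda,X]$ outside $U_+\cup U_-'$. Put $W=e^r$. Some point of $[r,r+1]$ lies outside $U_-$, and $\varphi$ is monotone, so
$$
\begin{aligned}
\Theta(u)&\ge(u/(eW))^{3/2}\,\Theta(W)&&\text{on }[WT^{-3},W],\\
\Theta(v)&\le(v/W)^3\,\Theta(W)&&\text{on }[W,WT].
\end{aligned}
$$

Since $\theta_ky_k\le\beta_k(y_k^2-y_{k-1}^2)$, integration by parts gives
$$
E\le\int_{u_N}^\infty\frac{2W^2\,d\Theta(v)}{(W+v)^3}=\int_{u_N}^\infty\frac{6W^2\,\Theta(v)}{(W+v)^4}\,dv\le(2+6\lambda)\frac{\Theta(W)}W+\frac3{T^2}.
$$
In the last step we split the integral at $W$ and $WT$. By (7), $E\lesssim\lambda\Theta(W)/W$, which proves (8). If every $\theta_k\le1/2$, we are done.

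Otherwise, some $\theta_k>1/2$. Then $u_k<W<u_{k-1}$, $\beta_k>1/2$ and $E\ge1/4$. If $u_{k-1}>WT^8$, then (i) holds with $WT^4$ in place of $W$.

If instead $u_{k-1}\le WT^8$, replace $W$ by $W'=u_{k-1}$. The new value of $y_{k-1}$ is $1/2$, so every new $\theta_j$ is at most $1/2$. On $[WT^{-3},W]$, inequality (8) for $W$ gives $\Theta(u)\gtrsim\lambda^{-1}u^{3/2}W^{-1/2}$. On $[W,W']$, we have $\Theta(u)\ge\Theta(W)+(u-W)/2\gtrsim u/\lambda$. In both ranges $\Theta(u)/W'\gtrsim\lambda^{-1}(u/W')^{3/2}$. Since the new $E$ is at most $1$, (ii) holds for $W'$. ∎

### A.2 A reference corrector

A corrector at level $u$ with step size $hu$ has step size $h$ in $x$ and $\tilde h=(1-y)h$ in $z$. Call it *short* if $h\le\lambda^{-4}$, and *long* otherwise.

For one standard Gaussian coordinate with step size $h$, direct calculation gives $\log(F^*/F)(z,z')=\frac h8(z^2-z'^2)$ and
$$
G_h(z,z'):=\sqrt{FF^*}=\frac1{2\pi\sqrt h}\exp\Big(-\frac{(z+z')^2}8\Big(1+\frac h4\Big)-\frac{(z-z')^2}8\Big(\frac4h-1+\frac h4\Big)\Big).
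$$
The total mass of $G_h$ is $(1+h^3/64)^{-1/2}$. The flux of the corrector is therefore
$$
c=G_{\tilde h}(z,z')\prod_{j=1}^{d-1}G_h(x_j,x_j')\;\chi(\xi+\xi'),
$$
where $\xi=\frac{\tilde h}8(z^2-z'^2)$ and $\xi'=\frac h8(|x|^2-|x'|^2)$. Here $\chi(v)=1/(2\cosh(v/2))$ for Barker and $\chi(v)=e^{-|v|/2}$ for Metropolis–Hastings. In both cases $\chi\le1$, $\log\chi$ is $\frac12$-Lipschitz, and $\chi$ has a nonnegative Fourier transform. In particular,
$$
\iint c\le(1+h^3/64)^{-(d-1)/2}.\tag{9}
$$

For a long corrector, let $\bar P=I$. For a short one, $\bar P$ applies the adjusted Langevin step to $x$ alone. If that step is accepted, $\bar P$ also applies an OU step to $z$, with correlation $\varrho$ defined by
$$
\frac2{1-\varrho}=\frac4{\tilde h}-1+\frac{\tilde h}4 .
$$
Note that $\varrho\ge1-\tilde h$. The kernel $\bar P$ is reversible for $\gamma$, with flux
$$
\bar c=\gamma_\varrho(z,z')\prod_jG_h(x_j,x_j')\,\chi(\xi'),
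$$
where $\gamma_\varrho$ is the standard bivariate Gaussian density with correlation $\varrho$. Let $\bar{\mathcal E}$ be the Dirichlet form of $\bar P$.

**Lemma A.2.** *For every corrector, every bounded $g$ and every $f\in L^2(\gamma)$,*
$$
|\langle g,(P-\bar P)f\rangle|\lesssim\lambda^{-5}(1-y)^{3/2}\sqrt{\mathcal E(g)\,\bar{\mathcal E}(f)}+T^{-10}\|g\|_\infty\|f\|.
$$
*For a short corrector, both $P$ and $\bar P$ are positive semidefinite.*

*Proof.* The left side equals $|\mathcal E(g,f)-\bar{\mathcal E}(g,f)|$. The marginals of a flux are at most $\gamma$. By Cauchy–Schwarz, a set of flux mass $T^{-20}$ therefore contributes $O(T^{-10}\|g\|_\infty\|f\|)$ to the form. For a long corrector, (9) and $d\ge\lambda^{14}$ bound the entire mass by $T^{-20}$, which proves the claim.

Now take a short corrector. The coefficients of $(z-z')^2$ in $\log G_{\tilde h}$ and $\log\gamma_\varrho$ agree. Moreover, $2/(1+\varrho)=1+\tilde h/4+O(\tilde h^2)$ and $1-\varrho^2=\tilde h(1+O(\tilde h^2))$. Hence
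$$
|\log(G_{\tilde h}/\gamma_\varrho)|\lesssim\tilde h^2\big(1+(z+z')^2\big).
$$
Consider the set where $(z+z')^2\le400\lambda$ and $(z-z')^2\le400\tilde h\lambda$. On it $|\xi|\lesssim\lambda\tilde h^{3/2}$, so
$$
|c-\bar c|\lesssim\lambda\tilde h^{3/2}\sqrt{c\bar c}\le\lambda^{-5}(1-y)^{3/2}\sqrt{c\bar c}.
$$
By Gaussian tail bounds, the complement has mass at most $T^{-20}$ under both fluxes. Cauchy–Schwarz gives the inequality.

Finally, each of $G_h$, $G_{\tilde h}$ and $\gamma_\varrho$ has the form $\omega(z)\omega(z')e^{bzz'}$ with $b\ge0$, so it is a positive semidefinite kernel. The same is true of $\chi(\xi+\xi')$ and $\chi(\xi')$, because $\chi$ has a nonnegative Fourier transform. Products of such kernels are positive semidefinite, and rejections add a nonnegative multiplication operator. ∎

### A.3 The error of the reference chain

In this subsection and the next, assume case (ii) of Lemma A.1.

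The *reference chain* replaces each corrector $P$ by $\bar P$. Let $H(z)=1-z^2$, and let $S$ be the expectation of $H$ at the output of the reference chain. At each stage, let $f(z,x)$ be the corresponding conditional expectation given the current state.

**Lemma A.3.** *We have $S\ge1/(512NK)$, and $\|f\|\lesssim1$ at every stage. At every stage with $u\le4W$,*
$$
(u/W)^{3/2}\|f\|\lesssim\lambda^{5/2}S/E.\tag{10}
$$

*Proof.* We claim that $f=H(z)m(x)+b(x)$ with $m,b\ge0$. At the output, $(m,b)=(1,0)$. Going backwards, the two kinds of step act as follows.

- A short corrector maps $b$ to $P'b$, where $P'$ is its kernel on $x$. It maps $m$ to a function between $\varrho^2P'm$ and $P'm$, because the OU step multiplies $H$ by $\varrho^2$.
- By (4), predictor $k$ maps $(m,b)$ to $(a_k^2O_km,\ O_k(b+\theta_km))$. Here $O_k$ is the OU operator with correlation $\sqrt{u_k/u_{k-1}}$.

This proves the claim. Let $(m_k,b_k)$ be the pair just after predictor $k$. Then
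$$
S=\sum_k\theta_k\gamma(m_k),\qquad\gamma(b_k)\le S,
$$
and $\gamma(m_k)$ is nondecreasing in $k$.

For $4\le v\le W$, let $k(v)$ be the first index with $u_k\le v$. Since $\theta_j=\int_{u_j}^{u_{j-1}}B(w)\,W(W+w)^{-2}\,dw$, we obtain
$$
S\ge\gamma(m_{k(v)})\sum_{j\ge k(v)}\theta_j\ge\gamma(m_{k(v)})\,\frac{\Theta(v)}{4W}.\tag{11}
$$
Take $v=W/(4K)$. Every later short corrector has $\varrho\ge1-1/(4K)$. The later factors $a_j^2$ have product at least $y_{k(v)}\ge1/2$. Thus $\gamma(m_{k(v)})\ge1/4$, and (7) gives $S\ge1/(512NK)$.

Next, put $n=m+b$, so that $\|f\|\lesssim\|n\|$. A short corrector maps $n$ to at most $P'n$. Since $a_k^2+\theta_k\le1$, predictor $k$ maps it to at most $O_kn$. Hence $0\le n\le1$ and $\|f\|\lesssim1$. This also proves (10) for $u<WT^{-2}$, because $S/E\gtrsim T^{-2}$.

Now let $WT^{-2}\le u\le4W$, and put $k=k(u/\lambda)$. Each $P'$ contracts every $L^q$. By hypercontractivity, $O_j$ is a contraction from $L^{1+u_j/u}$ to $L^{1+u_{j-1}/u}$. Chaining these bounds from the current stage to predictor $k$ gives
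$$
\|n\|_2\le\|m_k+b_k\|_{1+1/\lambda}\le\gamma(m_k+b_k)^{\lambda/(\lambda+1)}.
$$
By (11), $\gamma(m_k+b_k)\le Y:=5SW/\Theta(u/\lambda)$. Since $Y\gtrsim T^{-2}$, we have $Y^{\lambda/(\lambda+1)}\lesssim Y$. Applying (8) at $u/\lambda$ now gives (10). ∎

### A.4 Energy bounds

Index the correctors by $i$. Let $y_{(i)}$ be the value of $y$ at corrector $i$. Let $g_i$ be the density of the true sampler just before it, and let $f_i$ be the reference function just after it.

**Lemma A.4.** *Summing over short correctors,*
$$
\sum_iy_{(i)}^2\,\mathcal E_i(g_i)\lesssim E^2,\qquad\sum_i\frac{(1-y_{(i)})^3}{y_{(i)}^2}\,\bar{\mathcal E}_i(f_i)\lesssim\frac{\lambda^6S^2}{E^2}.
$$

*Proof.* All the functions $f$ and $g$ are even under $(z,x)\mapsto(-z,-x)$. Write $\operatorname{sd}$ for the standard deviation under $\gamma$.

The operator $Q_k$ first replaces $f$ by $f(\sqrt{1-\theta_k}\,z,x)$. This multiplies $\operatorname{sd}(f)$ by at most $(1-\theta_k)^{-1/4}$. It then applies OU operators with correlation $a_k/\sqrt{1-\theta_k}$ in $z$ and $\sqrt{1-\beta_k}\le a_k$ in $x$. An even function has no Hermite component of degree one. Hence, for even $f$,
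$$
\operatorname{sd}(Q_kf)\le c_k\frac{y_{k-1}}{y_k}\operatorname{sd}(f),\qquad c_k=(1-\theta_k)^{-5/4},\qquad\prod_kc_k<6.\tag{12}
$$
By duality, $Q_k^*$ obeys the same bound on even functions of mean zero. Also, $\|Q_k^*1-1\|^2=(1-\theta_k^2)^{-1/2}-1\le\theta_k^2$.

Consider $e=y\|g-1\|$. It starts at zero and does not increase at correctors. At predictor $k$, it becomes at most $c_ke+\theta_ky_k$. So $e\lesssim E$ throughout, and its total increase is $O(E)$. The total decrease of $e^2$ is therefore $O(E^2)$, and (2) gives the first bound.

Apply the same argument backwards to $\operatorname{sd}(f)/y$. By (12) and (2), for any stage $*$,
$$
\sum_{i\text{ before }*}\bar{\mathcal E}_i(f_i)/y_{(i)}^2\lesssim\|f_*\|^2/y_*^2.\tag{13}
$$
Some level lies in $(W/4,4W)$, since a step jumping over this interval would have $\theta_k\ge9/16$. We split the correctors into groups and apply (13) to each.

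- For levels $u\ge4W$, take $*$ at a level in $(W/4,4W)$.
- For each of the $O(\lambda)$ dyadic bands in $[WT^{-2},4W)$, take $*$ just after the last corrector in the band.
- For levels $u<WT^{-2}$, take $*$ at the output and use $(1-y)^3\le T^{-6}$.

In each case $y_*\ge1/5$. By (10) and $1-y\le\min(1,u/W)$, each group contributes $O(\lambda^5S^2/E^2)$. ∎

### A.5 Proof of Theorem 3.1

Take $W$ from Lemma A.1 and let $\kappa=1+W$.

*Case (i).* We have $a_k\le2T^{-2}$, and $1-y_j\le T^{-4}$ for $j\ge k$. By (6), $g\le2$ before predictor $k$, so $\mathbb E|z|\lesssim T^{-2}$ just after it.

Each later predictor, and each later corrector with $h\le1$, increases $|z|$ by at most $T^{-2}|Z|$, where $Z$ is its Gaussian noise. By (6) and (9), a corrector with $h>1$ accepts with probability at most $T^{-2}$. The output therefore has $|z|\le T^{-1/2}$ with probability $1-O(T^{-1/2})$, and the total variation error exceeds $1/2$.

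*Case (ii).* Replacing the correctors one at a time gives
$$
\nu(H)-S=\sum_i\langle g_i,(P_i-\bar P_i)f_i\rangle.
$$
By Lemmas A.2 to A.4, Cauchy–Schwarz and $g\le2$,
$$
|\nu(H)-S|\lesssim\lambda^{-5}\cdot E\cdot\frac{\lambda^3S}E+T^{-9}\lesssim\lambda^{-2}S.
$$
Hence $\nu(H)\ge S/2\ge1/(1024NK)$ for large $T$.

On the other hand, $\gamma(H)=0$ and $|g-1|\le1$. Splitting the integral at $z^2=20\lambda$ gives
$$
\nu(H)\le40\lambda\,\|\nu-\gamma\|_{\rm TV}+T^{-9}.
$$
This proves the lower bound.

For the last claim of the theorem, suppose $u_N=1$ and $\beta_k=\beta\le1/2$ for $k\ge1$. If $u_0\le T^5$, then (i) holds with $k=0$ and $W=T^9$. Otherwise take $W=T^4$. Then every $\theta_k\le1/2$, $\beta\ge1/(2N)$ and $E\le\beta+T^{-2}\le2\beta$. Since $\Theta(u)=\beta(u-1)$ for $u\le W$, (ii) holds. ∎

## B Proofs for the upper bound

In this appendix, $X\lesssim Y$ means $X\le\Lambda^CY$ for an absolute constant $C$, and $O^*(Y)$ denotes a term whose absolute value is $\lesssim Y$. We set $\delta=\Lambda^{-C_0}$. No hidden exponent depends on $C_0$, which is chosen last and sufficiently large. By enlarging $\Lambda$, we may assume that it exceeds any given absolute constant.

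Let $n_e\lesssim1/\delta$ be the least number of epochs for which $t_0=t_*(1+\delta)^{n_e}\ge(M+d)N^4$. We may assume $N\ge n_e$, since otherwise the theorem is trivial.

Let $J$ be the largest integer with $n_e(J+1)4^J\le K$, and let $m=\lfloor N/(n_e2^J)\rfloor$. We run Algorithm 1 with these parameters. If there is no such $J$ with $2^J\ge\Lambda$, then $K\lesssim1/\delta$. In that case we use no correctors and take $\lfloor N/n_e\rfloor$ equal predictor steps per epoch.

Within each epoch, we rescale space so that its levels fill $[1,1+\delta]$. A predictor step then has length $\eta\le\delta$, with $\eta\lesssim1/N$. Its variance is $\eta(1-\vartheta\eta)$ for some $\vartheta\in[0,1]$. The step sizes in $R_j$ sum to $\tau_j=4^j\delta$, and $\tau_J\gtrsim\delta^2K$.

### B.1 Regularising the marginals

In the original units, let $\rho=N^{-3}$, $b=\sqrt{t_0}$ and $\psi(z)=(2b)^{-d}e^{-\|z\|_1/b}$. Define
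$$
\tilde p_t=(1-\rho)p_t+\rho\,p_t*\psi .
$$
These are the marginals of a perturbed data distribution.

**Lemma B.1.** *For $t\in[t_*,t_0]$ and every multi-index $\alpha$ of bounded order, $|\partial^\alpha\tilde p_t|\lesssim t^{-|\alpha|/2}\,\tilde p_t$ everywhere.*

*Proof.* Let $\phi_t$ be the density of $\mathcal N(0,tI)$, and let $\psi_t=\psi*\phi_t$. It suffices to prove the bound for $(1-\rho)\phi_t+\rho\psi_t$ and then convolve with $p_{\rm data}$.

In one dimension, $|\log\psi(x-z)-\log\psi(x)|\le|z|/b$, and $b\ge\sqrt t$. Hence $\psi_t\ge\psi/e$ and $|\psi_t^{(k)}|\le C_kt^{-k/2}\psi$. Taking products and writing $\zeta=|z|/\sqrt t$, we get
$$
|\partial^\alpha\psi_t|\le C_\alpha t^{-|\alpha|/2}\psi_t,\qquad\psi_t(z)\ge(2eb)^{-d}e^{-\sqrt d\,\zeta}.
$$
Also $|\partial^\alpha\phi_t|\le C_\alpha t^{-|\alpha|/2}(1+\zeta)^{|\alpha|}\phi_t$, which is enough when $\zeta^2\le C\Lambda$. When $\zeta^2>C\Lambda$, with $C$ large,
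$$
(1+\zeta)^{|\alpha|}\phi_t\le C_\alpha t^{-d/2}e^{-\zeta^2/4}\le C_\alpha\rho\,\psi_t,
$$
because $\log(1/\rho)+d\log(2eb/\sqrt t)=O(\Lambda)$. ∎

Until Section B.5, we study the *regularised sampler*, which targets $\tilde p_t$ and starts from $\tilde p_{t_0}$. We drop the tildes and work in a rescaled epoch.

By Lemma B.1 and the heat equation, all space and time derivatives of $\ell_t=\log p_t$ of bounded positive order are $O^*(1)$. In particular,
$$
p_{t'}/p_t=1+O^*(|t'-t|).\tag{14}
$$
Let $A_t=-\Delta-s_t\cdot\nabla$ be the nonnegative self-adjoint operator on $L^2(p_t)$ with quadratic form $\|\nabla u\|_t^2$. By (14), the norms $\|\cdot\|_t$ within an epoch agree up to a factor of $2$. We omit the subscript when this factor does not matter.

### B.2 The error of one predictor step

**Lemma B.2.** *Let $Q$ be the predictor from $t+\eta$ to $t$, and define $\Phi$ by (5) with $\ell=\ell_t$. Then, uniformly in space,*
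$$
p_{t+\eta}Q=p_t\Big(1+\frac{\eta^2}2A_t\Phi+O^*(\eta^3)\Big).
$$
*Moreover, $\Phi\in\operatorname{Dom}A_t$, $\|\Phi\|\lesssim1$ and $\|A_t\Phi\|_\infty\lesssim1$.*

*Proof.* Hold $\vartheta$ fixed, and put $r=\sqrt\eta$ and $k=\sqrt{1-\vartheta r^2}$. Substituting $x=y-rkZ$ in $\int p_{t+\eta}(x)Q(x,y)\,dx$ gives
$$
\frac{p_{t+\eta}Q(y)}{p_t(y)}=\mathbb E\exp\Big(\ell_{t+r^2}(x)-\ell_t(y)+\frac rk\langle Z,s_{t+r^2}(x)\rangle-\frac{r^2}{2k^2}|s_{t+r^2}(x)|^2\Big).
$$
The exponent is $O^*(|r|(1+|Z|))$, and its first six derivatives in $r$ are $O^*((1+|Z|)^7)$. The expectation is even in $r$, by the symmetry $Z\mapsto-Z$. By Taylor's theorem, it equals $1+b_1(y)\eta+b_2(y)\eta^2+O^*(\eta^3)$, with $b_1$ and $b_2$ continuous.

To identify these coefficients, fix $\varphi\in C_c^\infty$ and let $\eta\to0$. Write $p=p_{t+\eta}$ and $s=s_{t+\eta}$. Expand $Q\varphi$ and use $\int p\,s\cdot\nabla v=-\int p\,\Delta v$. Up to $O(\eta^3)$, we find
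$$
\begin{aligned}
\int p\,Q\varphi&=\int p\Big(\varphi-\frac\eta2\Delta\varphi+\frac{\eta^2}2\big(s^\top\nabla^2\varphi\,s-\vartheta\Delta\varphi\big)-\frac{3\eta^2}8\Delta^2\varphi\Big),\\
\int p_t\,\varphi&=\int p\Big(\varphi-\frac\eta2\Delta\varphi+\frac{\eta^2}8\Delta^2\varphi\Big).
\end{aligned}
$$
Now $\int p\,\Delta^2\varphi=\int p\,(\nabla^2\ell+ss^\top):\nabla^2\varphi$. By (5), the difference of the two lines is
$$
-\frac{\eta^2}2\int p\,(\nabla^2\ell+\vartheta I):\nabla^2\varphi=\frac{\eta^2}2\int p_t\,\varphi\,A_t\Phi+O(\eta^3).
$$
Thus $b_1=0$ and $b_2=\frac12A_t\Phi$.

The functions $\nabla\Phi$, $A_t\Phi$ and $\Phi-\vartheta\ell_t$ are all $O^*(1)$. It remains to show that $\|\ell_t\|\lesssim1$. Since $t\ge1$, we have $\ell_t\le0$. Let $g$ be the product Cauchy density, and let $X\sim p_t$. Then
$$
\mathbb P\big(p_t(X)\le e^{-a}g(X)\big)\le e^{-a},\qquad-\log g(X)\le d\log\big(\pi(1+|X|^2)\big).
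$$
Together with $\mathbb E|X|^2\le e^{O(\Lambda)}$, these give the bound. ∎

In particular, $p_{t+\eta}Q\le(1+O^*(\eta^2))p_t$. Over the whole schedule $\sum\eta^2\lesssim\delta$, so these factors have product at most $2$. Correctors preserve $p_t$, so we obtain the following.

- The law of the regularised sampler is always at most $2p_t$.
- By Jensen's inequality, the squared norms of the steps, as operators between the relevant $L^2$ spaces, have product at most $2$.

### B.3 Comparison with the Langevin diffusion

Let $U=U_1\cdots U_n$ be consecutive steps of an epoch, leading from level $t'$ down to level $t$. Put $A=A_t$. Define $\bar U$ by replacing each corrector by $\frac12(I+e^{-hA/2})$ and each predictor by $e^{-\eta A/2}$. Each replacement is a function of $A$ with values in $[0,1]$. It therefore does not increase $\|u\|_t$, $\|\nabla u\|_t$ or $\|Au\|_t$.

**Lemma B.3.** *Suppose that $t'-t$ and all corrector step sizes in $U$ are at most $\omega\le\delta$, and that the corrector step sizes sum to at most $\tau$. Then, for $u\in\operatorname{Dom}A$,*
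$$
\|(U-\bar U)u\|\lesssim\omega\big((1+\sqrt\tau)\|\nabla u\|+\tau\|Au\|\big)+\delta N^{-2}\|u\|.
$$
*If $t'=t$, then also $\|U-\bar U\|\lesssim\delta$.*

*Proof.* The operator $A/2$ is conjugate to $-\frac12\Delta+V$, where $V=\Delta\sqrt{p_t}/(2\sqrt{p_t})=O^*(1)$. The Feynman–Kac formula gives
$$
p_t(x)\,e^{-hA/2}(x,y)=\sqrt{p_t(x)p_t(y)}\,\phi_h(y-x)\,e^{O^*(h)}.\tag{15}
$$

*One corrector.* Let $P$ be a corrector at a level $t''\in[t,t']$, and let $\bar P$ be its replacement. By Taylor's theorem and (14), both $F$ and $F^*$ have the form
$$
\sqrt{p_t(x)p_t(y)}\,\phi_h(y-x)\,e^{O^*(\omega+|y-x|^2)}.\tag{16}
$$
So on $\{|y-x|^2\le h\Lambda^2\}$, the fluxes of $P$ and $\bar P$ have ratio $1+O^*(\omega)$.

The score is bounded. Hence, from any $x$, the proposal and the diffusion each leave this set with probability at most $e^{-\Lambda^2/4}\le\delta N^{-3}$. By Cauchy–Schwarz, the two Dirichlet forms satisfy
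$$
|\mathcal E(g,u)-\bar{\mathcal E}(g,u)|\lesssim\omega\sqrt{\mathcal E(g)\bar{\mathcal E}(u)}+\delta N^{-3}\|g\|\|u\|.
$$
The form $\mathcal E$ is taken under $p_{t''}$, and $\bar{\mathcal E}$ under $p_t$. Using (14) and $\|(I-\bar P)u\|\le h\|Au\|$ to change the measure, we obtain
$$
|\langle g,(P-\bar P)u\rangle_{t''}|\lesssim\omega\sqrt{\mathcal E(g)\bar{\mathcal E}(u)}+(t'-t)\,h\|g\|\|Au\|+\delta N^{-3}\|g\|\|u\|.\tag{17}
$$

*One predictor.* By (15), the logarithm of $Q(x,y)/e^{-\eta A/2}(x,y)$ is $O^*(\eta+|y-x|+|y-x|^2)$. The $\chi^2$ divergence between these kernels is therefore $O^*(\eta)$, uniformly in $x$. Cauchy–Schwarz gives
$$
|(Q-e^{-\eta A/2})u(x)|^2\lesssim\eta\int e^{-\eta A/2}(x,y)\,(u(y)-u(x))^2\,dy.
$$
Integrating against $p_t$ yields
$$
\|(Q-e^{-\eta A/2})u\|\lesssim\eta\|\nabla u\|.\tag{18}
$$

*Summation.* Let $\|g\|_{t'}=1$. Put $g_i=(U_1\cdots U_{i-1})^*g$ and $u_i=\bar U_{i+1}\cdots\bar U_nu$. Then
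$$
\langle g,(U-\bar U)u\rangle_{t'}=\sum_i\langle g_i,(U_i-\bar U_i)u_i\rangle,
$$
where each inner product is taken at the level where step $i$ starts.

By the last remark of Section B.2, the total increase of $\|g_i\|^2$ over all predictors is at most $1$. So (2) gives $\sum_i\mathcal E_i(g_i)\le2$, summing over correctors. Also $\sum_i\bar{\mathcal E}_i(u_i)\le\tau\|\nabla u\|^2$. Summing (17) and (18) proves the first claim.

If $t'=t$, there are no predictors, and (17) holds for all $u\in L^2$ without its middle term. Inequality (2) gives $\sum_i\bar{\mathcal E}_i(u_i)\le\|u\|^2$, which proves the second claim. ∎

### B.4 Induction over step sizes

For $-1\le j\le J$, define
$$
[f]_{j,t}=\inf_{u\in\operatorname{Dom}A_t}\Big\{\|u\|_t+\tau_J\|A_tu\|_t+4^{J-j+1}\|f-u\|_t\Big\}.
$$
A bound on this norm says that $f$ is within $O(4^{j-J})$ of a function $u$ with $\|A_tu\|=O(1/\tau_J)$. The next lemma shows that each run $R_j$ reduces this distance by a factor of four.

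**Lemma B.4.** *Suppose that $R_j$ acts at level $t$. Let $U$ be a final segment, possibly empty, of the preceding $D_j$, and let $t'$ be the level where $U$ starts. Then*
$$
[UR_jf]_{j-1,t'}\le\big(1+O^*(\sqrt\delta)\big)\,[f]_{j,t}.
$$

*Proof.* Put $A=A_t$ and $w=4^{j-J}$, so that $h_j=\delta\sqrt w$ and $\tau_j=w\tau_J$. Call $v$ *regular* if $\|v\|_t+\tau_J\|Av\|_t\le1$. A regular function has $\|\nabla v\|_t^2\le\|v\|_t\|Av\|_t\le1/\tau_J$, and so
$$
h_j\big(\sqrt{\tau_j}\,\|\nabla v\|_t+\tau_j\|Av\|_t\big)\le2\delta w,\qquad h_j\|\nabla v\|_t\le\sqrt{\delta w}\,2^{-J}\le\sqrt\delta\,w.\tag{19}
$$
Lemma B.3 applies to both $R_j$ and $U$, with $\omega=h_j$ and $\tau=\tau_j$. Since $N^{-2}\le w$, it gives, for regular $v$,
$$
\|(R_j-\bar R_j)v\|+\|(U-\bar U)v\|\lesssim\sqrt\delta\,w.\tag{20}
$$
By homogeneity, it suffices to treat $f=u+r$ with $\|u\|_t+\tau_J\|Au\|_t+4\|r\|_t/w=1$.

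*Step 1: the run smooths the remainder.* Let $n=2^{J+j}$. Then $\bar R_j=\mathbb E\,e^{-kh_jA/2}$, where $k\sim\mathrm{Bin}(n,\frac12)$. For $k\ge1$ we have $\|Ae^{-kh_jA/2}\|\le4/(e(k+1)h_j)$, and $\mathbb E(k+1)^{-1}\le2/n$. Removing the term $k=0$ therefore gives
$$
\|A(\bar R_j-2^{-n}I)\|\le3/\tau_j.
$$
Since $1+3/w\le4/w$, the function $u_1=\bar R_ju+(\bar R_j-2^{-n}I)r$ is regular. Moreover,
$$
R_jf-u_1=(R_j-\bar R_j)u+(R_j-\bar R_j)r+2^{-n}r.
$$
This has norm $O^*(\sqrt\delta\,w)$, by (20), the second claim of Lemma B.3, and $2^{-n}\le2^{-\Lambda}\le\delta$.

*Step 2: passing through $U$.* The function $u_2=\bar Uu_1$ is regular. By Step 1, (20) and $\|U\|\le\sqrt2$,
$$
\|UR_jf-u_2\|\lesssim\sqrt\delta\,w.
$$

*Step 3: changing the level.* Define $u_3\in\operatorname{Dom}A_{t'}$ by $(I+\tau_jA_{t'})u_3=(I+\tau_jA)u_2$, and put $e=u_3-u_2$. Then $A_{t'}u_3=Au_2-e/\tau_j$. Pairing with $e$ in $L^2(p_{t'})$ gives
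$$
\|e\|_{t'}^2/\tau_j+\|\nabla e\|_{t'}^2=\langle Au_2,e\rangle_{t'}-\langle\nabla u_2,\nabla e\rangle_{t'}.
$$
The right side vanishes if $t'$ is replaced by $t$. By (14), it is therefore $O^*\big(h_j(\|Au_2\|\|e\|+\|\nabla u_2\|\|\nabla e\|)\big)$. Young's inequality and (19) give $\|e\|\lesssim\delta w$.

Using $u_3$ in the definition of the norm, we conclude that
$$
[UR_jf]_{j-1,t'}\le\|u_2\|_{t'}+\tau_J\|Au_2\|_{t'}+\frac{18}w\|e\|_{t'}+\frac{16}w\|UR_jf-u_2\|_{t'}\le1+O^*(\sqrt\delta).\qquad∎
$$

### B.5 Proof of Theorem 5.1

*The regularised sampler.* Let $|f|\le1$. Let $f_k$ be the conditional expectation of $f$ at the output, given the state just after predictor $k$. Correctors preserve their targets, so telescoping and Lemma B.2 show that the error in the expectation of $f$ is
$$
\sum_k\int f_k\,\big(p_{t_{k-1}}Q_k-p_{t_k}\big)=\sum_k\Big(\frac{\eta^2}2\langle A_{t_k}\Phi_k,f_k\rangle+O^*(\eta^3)\Big).\tag{21}
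$$
If the schedule has no correctors, this is $O^*(1/N)$. That is enough, because then $K\lesssim1/\delta$.

Otherwise, the steps from just after predictor $k$ to the end of its epoch factor as
$$
U_0R_0\,U_1R_1\cdots U_JR_J,
$$
where each $U_j$ is a final segment of a copy of $D_j$. At the end of the epoch, the conditional expectation of $f$ is bounded by $1$. Taking $u=0$ shows that its norm $[\cdot]_{J,1}$ is at most $4$.

Apply Lemma B.4 for $j=J,\dots,0$. Since $J\le\Lambda$, a large enough $C_0$ gives $[f_k]_{-1,t_k}<5$. For a near-optimal $u$ in that norm,
$$
|\langle A_{t_k}\Phi_k,f_k\rangle|\le\|\Phi_k\|\|A_{t_k}u\|+\|A_{t_k}\Phi_k\|\|f_k-u\|\lesssim1/\tau_J.
$$
Hence (21) is $O^*(N\eta^2/\tau_J+N\eta^3)=O^*(1/(\delta^2NK))$, where we used $K\le N$.

*Removing the regularisation.* We now restore the tildes. Convexity of relative entropy gives
$$
\mathrm{KL}\big(p_{t_0}\,\|\,\mathcal N(0,(1+t_0)I)\big)\le(M+d)/(2t_0).
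$$
By Pinsker's inequality, the two samplers start within $N^{-2}+\rho$ of each other in total variation.

In a rescaled epoch, $\|p_t-\tilde p_t\|_1\le2\rho$ and $\|\nabla p_t-\nabla\tilde p_t\|_1\le2\rho\sqrt d$. Therefore
$$
\int|s_t-\tilde s_t|\,p_t\le\|\nabla p_t-\nabla\tilde p_t\|_1+\|\tilde s_t\|_\infty\|p_t-\tilde p_t\|_1\lesssim\rho.\tag{22}
$$
It follows that the two predictors, and the two proposals, differ by $O^*(\rho)$ in total variation on average over $\tilde p_t$. In particular, $\|F-\tilde F\|_1\lesssim\rho$.

The Barker flux is $1$-Lipschitz in each of $F$ and $F^*$. So the joint laws of proposal and decision also differ by $O^*(\rho)$ on average over $\tilde p_t$.

The regularised sampler always has law at most $2\tilde p_t$, and there are at most $2N$ steps. A stepwise maximal coupling therefore keeps all states and proposals of the two samplers equal, except with probability $O^*(N^{-2})$. Since $\|p_{t_*}-\tilde p_{t_*}\|_{\rm TV}\le\rho$, the error bound follows.

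*The two-coin cost.* In the regularised sampler, all proposals satisfy $|y-x|^2\le h\Lambda^2$, except with probability $N^{-2}$. On that set, (16) gives $\tilde F\le2\tilde F^*$. Restricted to it, both $x$ and $y$ therefore have law at most $4\tilde p_t$.

By (22), Markov's inequality and a union bound, $|s_t-\tilde s_t|\le1$ at all these points, except with probability $O^*(N^{-2})$. The quantity (3) is invariant under rescaling, so $C_{\rm tc}\lesssim\sqrt\delta$ for every proposal. This is at most $1$ when $C_0$ is large enough. The coupling transfers the statement to the original sampler. ∎
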